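# Nonparametric covariate-adjusted response-adaptive designs: minimax allocation rates and efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how closely a covariate-adjusted response-adaptive (CARA) design can follow its target when the responses depend nonparametrically on continuous covariates. The covariates are i.i.d. on $[0,1]^p$, with density bounded above and below. The target is a smooth, strictly positive function of conditional response moments, which have Hölder smoothness $s$. Allocation errors are measured with weights of smoothness $\beta\ge0$ that are not disclosed to the design. For bounded responses, a known covariate law and a nonaffine target, the minimax root mean squared error over all designs has exact order
$$n^{-1/2}+n^{-4s/(4s+p)}+n^{-(s+\beta)/p}.$$
Root-$n$ allocation is thus possible if and only if $s\ge p/4$ and $s+\beta\ge p/2$. When both inequalities are strict, a single randomized design, which does not know $s$, $\beta$ or the covariate law, yields jointly asymptotically normal allocations and estimators. For nondegenerate responses it attains the information bound for the allocation variance. This design also accepts unbounded responses with bounded conditional moments of every order. Gaussian and binary responses serve as illustrations.

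*MSC:* Primary 62L05, 62G20; secondary 62C20, 60F05.

*Keywords:* Clinical trials, efficiency, functional urn, jackknife, minimax rate, personalized medicine.

## 1. Introduction

### 1.1. Variability of adaptive designs

A response-adaptive design must bring the treatment proportions close to a target that depends on unknown response distributions. Consistency is not enough, because the variance of these proportions affects the power of the final analysis [9].

Without covariates this question is well understood. A Cramér–Rao bound for the allocation variance was found in [10]. The drop-the-loser urn [12] attains it for one target, and the design of [11] attains it for general two-treatment targets. Recent work covers several treatments [22] and targets that are general functionals of the response distributions [2].

### 1.2. CARA designs

With covariates, the target becomes a function of the patient's profile. For parametric response models, central limit theorems (CLTs) were proved in [25], and the corresponding variance bound was identified in [24]. The designs of [6, 20] add covariate balance, with targets that are still indexed by a finite-dimensional parameter. The semiparametric theory of sequential experiments [15, 21] allows nonparametric models, but its efficiency results concern treatment effect estimators rather than allocations.

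Aletti, Ghiglietti and Rosenberger [1] proposed a functional urn whose target depends on infinitely many unknowns, and proved its consistency on general covariate spaces. Their CLTs, however, require finitely many strata and known conditional response distributions (Assumptions (A3) and (A4) of [1]). This raises a question about all designs. If the covariates are continuous and the conditional distributions must be learned nonparametrically, can the allocations reach the target at the root-$n$ rate, and with what variance?

### 1.3. Estimation of nonlinear functionals

An allocation proportion can be regarded as an estimator of a nonlinear integral functional. For such functionals, the threshold $p/4$ and the exponent $4s/(4s+p)$ originate in [3, 5]; see [18, 19] for regression models.

We borrow several ideas from this literature. These are the mixture lower bound, the quadratic and cubic corrections of [14, 18], and the use of orthogonal projections to obtain a product of two approximation errors [16]. We also use the generalized jackknife [26]. The idea that one estimated function should serve many functionals goes back to [4].

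A design faces constraints that an estimator does not. It expresses all its corrections through probabilities. Each subject is treated before his or her response is seen. Moreover, the same assignments must serve every subgroup that is examined later. These constraints produce a further term in the rate.

### 1.4. Aim and organization of the paper

We consider any number of treatments, i.i.d. covariates with density bounded above and below, and smooth positive targets depending on finitely many conditional moments. We obtain:

- (i) the exact minimax allocation rate for all $s>0$ and $\beta\ge 0$, for bounded responses, a known covariate law and a nonaffine target (Theorem 3.4);
- (ii) a design that does not know the covariate law and satisfies a joint CLT for allocations and estimators whenever $s>p/4$ and $s+\beta>p/2$, under conditional moment bounds (Theorem 3.2);
- (iii) an information bound showing that, for nondegenerate responses, no consistent design has smaller local asymptotic risk (Theorem 3.3).

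To our knowledge, neither the optimal rate nor an efficient design was previously available for nonparametric targets of continuous covariates.

Section 2 describes the design and Section 3 states the results. Sections 4 and 5 treat Gaussian and binary responses, and Section 6 concludes. The appendices contain the proofs.

## 2. A staged functional urn for CARA designs

### 2.1. Notation

There are $d\ge2$ treatments. Let $\mathcal S$ be the probability simplex in $\mathbb R^d$, and let $\mathcal S_\eta=\{z\in\mathcal S:\min_jz^j\ge\eta\}$.

The subjects $(T_i,\xi_i^1,\dots,\xi_i^d)$ are i.i.d. The covariate $T_i\in\tau=[0,1]^p$ has law $\mu$. The potential response $\xi_i^j\in\mathbb R^k$ may be a vector of features of a clinical outcome $y$, such as $(y,y^2)$. Given $T_i=t$, it has law $\pi_t^j$, mean $\theta^j(t)$ and covariance $V_j(t)$. We write $P=(\mu,\{\pi^j_t\})$ and $\theta=(\theta^1,\dots,\theta^d)$. The target is
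$$v(t)=\rho(\theta(t)),$$
where $\rho:\mathbb R^{kd}\to\mathcal S$ is given.

The assignment $X_i\in\{0,1\}^d\cap\mathcal S$ determines which response is observed. A *design* is any possibly randomized rule that chooses $X_i$ from $T_i$ and the data observed on earlier subjects. The law of the trial then depends only on $P$ and the design.

For a weight $f:\tau\to\mathbb R^d$, put
$$\bar X_n(f)=\frac1n\sum_{i=1}^nf(T_i)^\top X_i,\qquad \Delta_n(f)=\frac1n\sum_{i=1}^nf(T_i)^\top\{X_i-v(T_i)\}.$$
Constant weights give the overall proportions, and indicators give subgroup allocations.

For $s>0$, $C^s$ is the Hölder space whose derivatives of order $\lceil s\rceil-1$ have exponent $s-\lceil s\rceil+1$. By convention, $C^0$ is the space of **bounded Borel functions** with the supremum norm. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

Call $K$ *dyadic* if $K=2^{lp}$ for an integer $l\ge0$. For such $K$, divide $\tau$ into $K$ equal cubes, called $K$-cells. For a cell $I$, let $b_I(t)$ list the monomials of degree at most $Q$ in the coordinates that map $I$ onto the unit cube, and set
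$$G_I=\mathbb E[b_I(T)b_I(T)^\top\mid T\in I].$$
Let $\Pi_K$ be the $L^2(\mu)$ projection onto cellwise polynomials of degree at most $Q$. It acts componentwise. We take $Q=p$ except in Section B.5.

### 2.2. The model

As in [1], each $t\in\tau$ labels an urn, and a subject draws from the urn with his or her own label. The updating rule is different. Subjects enter in stages, and after each stage all urns are refilled using that stage alone. The constants $\eta$ and $c_\mu$ below are those of Assumptions (A1) and (A2).

We first define the jackknife. For $r\ge1$, let $\lambda_0,\dots,\lambda_{r-1}$ solve the Vandermonde system
$$\sum_{a=0}^{r-1}\lambda_a2^{al}=\mathbb 1_{\{l=0\}},\qquad l=0,\dots,r-1.\tag{2.1}$$
Given a function $F$ and observations $z_1,\dots,z_M$, keep the first $M'=2^{r-1}\lfloor M/2^{r-1}\rfloor$ observations. Split them into $2^a$ consecutive groups of equal size, evaluate $F$ at each group mean, and call the average of these values $\bar F_a$. Define
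$$J_rF=\sum_{a=0}^{r-1}\lambda_a\bar F_a,$$
with $J_rF=F(0)$ if $M'=0$.

Now consider a stage of $N$ subjects, assigned independently with probabilities $Z(T_i)\in\mathcal S_\eta$. Fix $r\ge2$, and let $K$ be the largest dyadic number not exceeding $N^{1-1/r}$. For a subject in the cell $I$, write $b_i=b_I(T_i)$ and record
$$z_i=\Big(b_ib_i^\top,\ b_i\{X_i-Z(T_i)\}^\top;\ \ \frac{X_i^j}{Z^j(T_i)}\big(b_ib_i^\top,\ b_i\xi_i^{j\top}\big),\ j=1,\dots,d\Big).$$
For $t\in I$, define
$$F_t(G_0,A_0;G_1,A_1,\dots,G_d,A_d)=\rho\Big(\big(A_j^\top\iota(G_j)b_I(t)\big)_{j=1}^d\Big)-A_0^\top\iota(G_0)b_I(t).\tag{2.2}$$
Here $\iota$ is a fixed smooth, compactly supported function on symmetric matrices. It equals the matrix inverse near the compact set $\{G:c_\mu^{-2}G_*\preceq G\preceq c_\mu^2G_*\}$, where $G_*$ is the value of $G_I$ under Lebesgue measure.

Let $Y(t)=J_rF_t$, computed from the subjects in the cell of $t$. Its components sum to one. The new urn composition is
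$$Z^+(t)=\begin{cases}Y(t)&\text{if }Y(t)\in\mathcal S_\eta,\\ (1/d,\dots,1/d)^\top&\text{otherwise.}\end{cases}\tag{2.3}$$

The design starts from equal probabilities $Z_1$. Stage $\ell$ has $N_\ell=\lceil e^{\sqrt\ell}\rceil$ subjects, and $Z_{\ell+1}=Z_\ell^+$ is computed with an order $r_\ell\ge2$. The orders increase slowly:
$$r_\ell\to\infty,\qquad \max\{r_\ell^2,\Lambda_{r_\ell}\}\le\log N_\ell\quad\text{for large }\ell.\tag{2.4}$$
The finite constants $\Lambda_r$ are supplied by Lemma B.1. They depend on $\rho$, the dimensions and the bounds in (A2) and (A3), but not on $\mu$ itself or on any Hölder parameter.

**Remark 2.1.** The first term of (2.2) evaluates the target at a local least squares fit. The second repays the randomization error of the preceding stage. The jackknife permits cells with only $N^{o(1)}$ subjects. Each response is used in just one update, so that all but a negligible fraction of the responses receive asymptotically equal weight in the cumulative allocation.

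## 3. Assumptions and main results

### 3.1. First-order asymptotic properties

#### 3.1.1. Assumptions

**(A1) Target.** The map $\rho$ is infinitely differentiable, each derivative is bounded, and its values lie in $\mathcal S_{2\eta}$ for some $\eta>0$.

**(A2) Covariates.** The law $\mu$ has a density with values in $[c_\mu^{-1},c_\mu]$.

**(A3) Moments.** For every $q\ge1$, $\sup_{t,j}\mathbb E[|\xi^j|^q\mid T=t]\le c_q<\infty$.

**(A4) Smoothness.** $\|\theta\|_{C^s}\le L$, where $s>0$.

Let $\mathcal P(s,L)$ be the class defined by (A2)–(A4). No smoothness is required of the covariate density or of $V_j$. A target that is smooth and positive only near a known compact set containing the range of $\theta$ can be modified elsewhere to satisfy (A1).

#### 3.1.2. First-order asymptotic results

**Theorem 3.1.** *Under (A1)–(A4), the design of Section 2.2 satisfies $Z_\ell(t)\to v(t)$ a.s. for every $t$, and $\Delta_n(f)\to0$ a.s. for every $f\in C^0$.*

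### 3.2. Second-order asymptotic properties

#### 3.2.1. Assumptions

**(A5) Smoothness relative to dimension.** The exponents $s$ and $\beta\ge0$ satisfy $s>p/4$ and $s+\beta>p/2$.

#### 3.2.2. Second-order asymptotic results

Let $D_j\rho$ be the Jacobian of $\rho$ with respect to $\theta^j$. Define
$$e_i=\Big(\frac{X_i^j\{\xi_i^j-\theta^j(T_i)\}}{v^j(T_i)}\Big)_{j=1}^d,\qquad \Sigma=\sum_{j=1}^d\frac{D_j\rho(\theta)\,V_j\,D_j\rho(\theta)^\top}{v^j},\qquad \sigma^2(f)=\int f^\top\Sigma f\,d\mu.$$

For inference we use the usual augmented inverse probability estimator (see [21]). Let $\ell(i)$ be the stage of subject $i$. Let $\tilde\theta^j_\ell(t)$ be $A_j^\top\iota(G_j)b_I(t)$ evaluated at the cell mean from stage $\ell-1$, or zero if there are no such data. For bounded $g=(g^1,\dots,g^d):\tau\to\mathbb R^{kd}$, put
$$\hat\theta_n(g)=\frac1n\sum_{i=1}^n\sum_{j=1}^dg^j(T_i)^\top\Big[\tilde\theta^j_{\ell(i)}(T_i)+\frac{X_i^j\{\xi_i^j-\tilde\theta^j_{\ell(i)}(T_i)\}}{Z^j_{\ell(i)}(T_i)}\Big].$$

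**Theorem 3.2.** *Assume (A1)–(A5), use the design of Section 2.2, and let $f\in C^\beta$.*

*(a) Uniformly over $\mathcal P(s,L)$,*
$$\Big\|\Delta_n(f)-\frac1n\sum_{i=1}^nf(T_i)^\top D\rho(\theta(T_i))e_i\Big\|_2=o(n^{-1/2}),\tag{3.1}$$
*and $n\mathbb E\Delta_n(f)^2-\sigma^2(f)\to0$. If $\beta>0$, both statements are also uniform over $\|f\|_{C^\beta}\le1$.*

*(b) For each $P$, $\sqrt n\Delta_n(f)\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2(f))$. For each bounded $g$,*
$$\sqrt n\Big(\bar X_n(f)-\int f^\top v\,d\mu,\ \ \hat\theta_n(g)-\int g^\top\theta\,d\mu\Big)\xrightarrow{\mathcal L}\mathcal N(0,\Omega).$$
*Here $\Omega$ is the covariance of $\big(f^\top\{v+D\rho(\theta)e\},\,g^\top\{\theta+e\}\big)$ for one subject assigned with probabilities $v(T)$, all functions being evaluated at $T$.*

By linearity, (b) holds jointly for finitely many weights. The next theorem shows that $\sigma^2(f)$ is the nonparametric counterpart of the bounds in [10, 24].

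**Theorem 3.3.** *Assume (A1). Let $P$ satisfy (A2)–(A4) with $c_q/2$ and $L/2$ in place of $c_q$ and $L$, and let the matrices $V_j(t)$ be uniformly positive definite. For every $f\in C^0$ and $\delta>0$ there is a path $\{P_u\}\subset\mathcal P(s,L)$, with $P_0=P$ and fixed $\mu$, having the following property. Any sequence of designs such that $\Delta_n(g)\to0$ in $P$-probability for all smooth $g$ satisfies*
$$\lim_{H\to\infty}\liminf_{n\to\infty}\sup_{|u|\le H/\sqrt n}n\,\mathbb E_u\Delta_n(f)^2\ \ge\ \sigma^2(f)-\delta.$$

Under the conditions of Theorem 3.2, the left side equals $\sigma^2(f)$ for the design of Section 2.2.

### 3.3. Minimax properties

#### 3.3.1. Assumptions

**(A6) Bounded model.** The law $\mu$ is fixed and known. Each $\xi^j$ takes values in a given compact set $S^j$. The set $\Theta=\prod_j\operatorname{int}\operatorname{conv}S^j$ is nonempty, $\rho$ is not affine on $\Theta$, and $L>\sup_{x\in\Theta}|x|$.

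Let $\mathcal P_\mu(s,L)$ consist of all $P$ with this covariate law and these response sets that satisfy (A4). Define
$$R_n=\inf_{\text{designs}}\ \sup_{P\in\mathcal P_\mu(s,L)}\ \sup_{\|f\|_{C^\beta}\le1}\|\Delta_n(f)\|_2.$$
The design may depend on $n,\mu,s,\beta$ and $L$, but not on $f$. This is natural, since weights of clinical interest often depend on the unknown $\theta$; see Section 5.

#### 3.3.2. Minimax results

**Theorem 3.4.** *Assume (A1), (A2) and (A6). For all $s>0$ and $\beta\ge0$,*
$$R_n\asymp n^{-\kappa},\qquad \kappa=\min\Big\{\frac12,\ \frac{4s}{4s+p},\ \frac{s+\beta}{p}\Big\}.$$
*The rate is attained with all assignment probabilities at least $\eta$. If $\min\{2s,s+\beta\}=p/2$, then $\liminf_n\sqrt nR_n\ge cL$ for all large $L$, where $c>0$ does not depend on $L$.*

**Corollary 3.5.** *Under the same assumptions:*

*(a) $R_n=O(n^{-1/2})$ if and only if $s\ge p/4$ and $s+\beta\ge p/2$.*

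*(b) Let $\beta>0$. Designs satisfying*
$$\limsup_n\ \sup_{P\in\mathcal P_\mu(s,L)}\ \sup_{\|f\|_{C^\beta}\le1}\{n\mathbb E\Delta_n(f)^2-\sigma^2(f)\}\le0$$
*exist for every $L$ if and only if (A5) holds.*

Part (a) is immediate. In (b), sufficiency is Theorem 3.2. Necessity follows from Theorem 3.4, because $\sigma^2(f)$ is bounded independently of $L$.

**Remark 3.1.** The lower bounds with exponents $1/2$ and $4s/(4s+p)$ use constant weights. Hence the overall proportions alone have minimax rate $n^{-1/2}+n^{-4s/(4s+p)}$. For Lipschitz response surfaces, they can be controlled at the root-$n$ rate exactly when $p\le4$. For arbitrary undisclosed subgroups the condition is $p\le2$.

**Remark 3.2.** The term $n^{-(s+\beta)/p}$ separates allocation from estimation. Its lower bound only needs $\rho$ to be nonconstant on $\Theta$. If $\rho$ is affine there, inverse probability weighting after the trial estimates every $\int f^\top v\,d\mu$ at the root-$n$ rate, with no smoothness at all. Nevertheless, no design can allocate uniformly at that rate when $s+\beta<p/2$.

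## 4. Application to Gaussian responses

Let $d=2$, and let the outcome under treatment $j$ be $\mathcal N(m_j(t),\nu_j^2(t))$. Suppose that $m_j,\nu_j\in C^s$ are unknown, with values in a known compact subinterval of $(0,\infty)$. The target of [23], also considered in [1], is
$$v^1=\frac{\nu_1\sqrt{m_2}}{\nu_1\sqrt{m_2}+\nu_2\sqrt{m_1}}.$$
It is a smooth function of the conditional means of $(y,y^2)$. Differentiating its logit gives
$$\Sigma^{11}=(v^1v^2)^2\sum_{j=1}^2\frac1{v^j}\Big(\frac12+\frac{\nu_j^2}{4m_j^2}\Big).$$
For $s>p/4$, Theorem 3.2 yields
$$\sqrt n\Big(\frac1n\sum_iX_i^1-\int v^1d\mu\Big)\xrightarrow{\mathcal L}\mathcal N\Big(0,\ \operatorname{Var}v^1(T)+\int\Sigma^{11}d\mu\Big),$$
jointly with the estimator of the average treatment effect.

## 5. Application to Bernoulli responses

Let $d=2$, let the success probabilities $\theta^j(t)$ lie in a known compact subinterval of $(0,1)$ with $1/2$ in its interior, and put $q_j=1-\theta^j$. For the play-the-winner target $v^1=q_2/(q_1+q_2)$,
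$$\Sigma^{11}=\frac{q_1q_2(\theta^1+\theta^2)}{(q_1+q_2)^3}.$$
This is the drop-the-loser variance [12], evaluated at each covariate profile.

Consider first the total number of successes $S_n$. It satisfies
$$S_n=n\bar X_n(\theta)+\sum_iv(T_i)^\top e_i.$$
The weight $f=\theta$ is unknown and has $\beta=s$. Put $G(x)=x^\top\rho(x)$. If $s>p/4$, then (3.1) and the martingale CLT show that $n^{-1/2}\{S_n-n\int G(\theta)d\mu\}$ is asymptotically centered normal, with variance
$$\operatorname{Var}G(\theta(T))+\int\sum_j\{\partial_jG(\theta)\}^2\,\frac{\theta^jq_j}{v^j}\,d\mu.$$

Consider next the number of subjects who receive the treatment that is inferior for their profile. Its weight is $f=(\mathbb 1_{\{\theta^1<\theta^2\}},\mathbb 1_{\{\theta^2<\theta^1\}})^\top\in C^0$. If $s>p/2$, this count satisfies the CLT of Theorem 3.2. If $s<p/2$, then under every design its deviation $n\Delta_n(f)$ from the target count has worst-case root mean square at least $cn^{1-s/p}$; see Remark B.1.

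## 6. Conclusions

In the model considered here, the second-order theory of adaptive allocation extends to nonparametric CARA designs under two smoothness conditions. The first comes from the nonlinearity of the target. The second comes from treating each subject before learning from that subject's response. When both hold strictly, one randomized design is efficient for all weights of the given smoothness.

The design that attains the exact rate outside the region (A5) uses the covariate law and the smoothness parameters, and we have not determined the price of not knowing them there. The results are asymptotic and concern targets based on conditional moments. Quantile-based targets and the adaptive recruitment allowed in [1] remain to be studied.

## Appendix A. Analytic tools

Constants $c,C,C_q$ may change from line to line. They never depend on sample sizes, cells, or the particular member of the class under consideration.

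By (A2), $c_\mu^{-2}G_*\preceq G_I\preceq c_\mu^2G_*$. The kernel of $\Pi_K$ is
$$\Pi_K(t,t')=b_I(t)^\top G_I^{-1}b_I(t')/\mu(I)$$
when $t,t'$ belong to the same cell $I$, and zero otherwise. Together with Taylor's theorem, this gives, for $0\le s\le Q$,
$$|\Pi_K(t,t')|\le CK,\qquad \sup|\Pi_Kg|\le C\sup|g|,\qquad \sup|g-\Pi_Kg|\le C\|g\|_{C^s}K^{-s/p}.\tag{A.1}$$

We use Rosenthal's inequality [8]: for independent centered $y_i$ and $q\ge2$,
$$\mathbb E\Big|\sum y_i\Big|^q\le C_q\Big\{\Big(\sum\mathbb E|y_i|^2\Big)^{q/2}+\sum\mathbb E|y_i|^q\Big\}.$$

**Lemma A.1.** *Let $z_1,\dots,z_M$ be i.i.d., with mean $z$, sample mean $\bar z_M$ and all moments finite, where $M\ge2^{r-1}$. Let $F$ be smooth, with each derivative of polynomial growth. Then*
$$|\mathbb EJ_rF-F(z)|\le CM^{-r},\qquad \|J_rF-F(z)-DF(z)(\bar z_M-z)\|_q\le C_qM^{-1}.$$
*In particular, $\|J_rF-F(z)\|_q\le C_qM^{-1/2}$. The constants depend only on $r$, $q$, the dimension, and the moment and growth bounds.*

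**Proof.** Rosenthal's inequality gives $\|\bar z_m-z\|_q\le C_qm^{-1/2}$. Expand $F(\bar z_m)$ about $z$ to order $2r-1$. The remainder has expectation $O(m^{-r})$. By the moment–cumulant formula, each nonconstant monomial in $\bar z_m-z$ has as its expectation a polynomial in $1/m$ without constant term. Hence
$$\mathbb EF(\bar z_m)=F(z)+\sum_{l=1}^{r-1}\alpha_lm^{-l}+O(m^{-r}),$$
with $\alpha_l$ independent of $m$. Taking $m=2^{-a}M'$ and using (2.1) proves the first claim.

A first-order expansion in each group gives $\bar F_a=F(z)+DF(z)(\bar z_{M'}-z)+O(M^{-1})$ in $L^q$. Since $\sum_a\lambda_a=1$ and $\|\bar z_{M'}-\bar z_M\|_q\le C_q/M$, the second claim follows. ∎

The next lemma is an approximate, fixed-sample version of a Bernoulli factory [13].

**Lemma A.2.** *For integers $m,r\ge2$ there is a function $\psi:\{-1,1\}^m\to\mathbb R$ with $|\psi|\le3^rm^{-1/2}$ such that, for i.i.d. signs $\omega_i$ of mean $x$,*
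$$|\mathbb E\psi(\omega_1,\dots,\omega_m)-x|\le C_{m,r}|x|^r.$$

**Proof.** Give the cube its uniform law. For a polynomial $h$ of degree less than $r$, Bonami's lemma [17, Chapter 9] states that $\mathbb Eh^4\le9^{r-1}(\mathbb Eh^2)^2$. Combined with $\|h\|_2\le\|h\|_1^{1/3}\|h\|_4^{2/3}$, this gives $\|h\|_2\le3^r\|h\|_1$.

On these polynomials, the functional $h\mapsto\mathbb E[h\,m^{-1}\sum_i\omega_i]$ therefore has norm at most $3^rm^{-1/2}$ with respect to $L^1$. By the Hahn–Banach theorem, it is represented by a function $\psi$ with that uniform bound. Under signs of mean $x$, the expectation of $\psi$ is $\mathbb E[\psi\prod_i(1+x\omega_i)]$. This is a polynomial in $x$ whose only term of degree less than $r$ is $x$. ∎

## Appendix B. Proofs

### B.1. Proof of the first-order asymptotic results

Consider one stage, with any fixed measurable $Z:\tau\to\mathcal S_\eta$. Write $m=N^{1/r}$, $\Pi=\Pi_K$ and $\tilde v=\rho(\Pi\theta)$. Define
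$$\tilde e_i=\Big(\frac{X_i^j\{\xi_i^j-\Pi\theta^j(T_i)\}}{Z^j(T_i)}\Big)_{j=1}^d,\qquad \tilde\zeta_i=\Pi[f^\top D\rho(\Pi\theta)](T_i)\,\tilde e_i-\Pi f(T_i)^\top\{X_i-Z(T_i)\}.$$

**Lemma B.1.** *Under (A1)–(A3), for each $r\ge2$ there is $\Lambda_r<\infty$ such that, for all $N$, $Z$, $t$ and $|f|\le1$,*
$$|\mathbb EZ^+(t)-\tilde v(t)|\le\Lambda_r/N,\qquad \mathbb P\big(|Z^+(t)-\tilde v(t)|>m^{-1/4}\big)\le\Lambda_r/N,\tag{B.1}$$
$$\Big\|N\int f^\top(Z^+-\tilde v)\,d\mu-\sum_{i=1}^N\tilde\zeta_i\Big\|_2\le\Lambda_rN^{1/2}m^{-1/4}.\tag{B.2}$$

**Proof.** In this proof constants may depend on $r$, and we may take $N$ large. Let $M_I$ be the number of subjects in $I$. Since $N\mu(I)\asymp m$, Chernoff's bound shows that
$$\max_I\Big|\frac{M_I}{N\mu(I)}-1\Big|\le m^{-1/4}$$
except with probability at most $2Ke^{-c\sqrt m}$. All variables involved have fourth moments bounded by a power of $N$, so the exceptional event is negligible.

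Condition on cell memberships satisfying this inequality. The cells are then independent, and within each cell the $z_i$ are i.i.d. with uniformly bounded moments of every order. Their mean $z_I$ has components
$$G_0=\dots=G_d=G_I,\qquad A_0=0,\qquad A_j=\mathbb E[b_I(T)\theta^j(T)^\top\mid T\in I].$$
Thus $F_t(z_I)=\tilde v(t)$. Differentiating the matrix inverse gives
$$DF_t(z_I)(z_i-z_I)=\mu(I)\,\Pi(t,T_i)\big[D\rho(\Pi\theta(t))\tilde e_i-\{X_i-Z(T_i)\}\big].\tag{B.3}$$

Lemma A.1 yields $|\mathbb EY(t)-\tilde v(t)|\le Cm^{-r}=C/N$ and $\|Y(t)-\tilde v(t)\|_q\le C_qm^{-1/2}$. By Markov's inequality, the event $|Y(t)-\tilde v(t)|>m^{-1/4}$ has probability $O(N^{-a})$ for every $a$. Outside this event $Z^+(t)=Y(t)$, because $\tilde v(t)\in\mathcal S_{2\eta}$. Hence $\|Z^+(t)-Y(t)\|_2\le C/N$, and (B.1) follows.

By (B.3) and Lemma A.1,
$$\int_If^\top(Y-\tilde v)\,d\mu=\frac{\mu(I)}{M_I}\sum_{T_i\in I}\tilde\zeta_i+\epsilon_I,$$
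where the $\epsilon_I$ are independent, $\|\epsilon_I\|_2\le C\mu(I)/m$ and $|\mathbb E\epsilon_I|\le C\mu(I)/N$. Therefore
$$\mathbb E\Big(\sum_I\epsilon_I\Big)^2\le \frac{C}{Km^2}+\frac C{N^2}\le\frac C{Nm}.$$
The $\tilde\zeta_i$ are conditionally independent, centered by (B.3), and have bounded variances. Replacing $N\mu(I)/M_I$ by one thus costs at most $CN^{1/2}m^{-1/4}$ in $L^2$. This proves (B.2). ∎

Let $\mathcal G_\ell$ be the information available after stage $\ell$. The lemma applies to stage $\ell$ conditionally on $\mathcal G_{\ell-1}$. By (2.4), the corresponding quantities satisfy, for large $\ell$,
$$m_\ell\ge e^{\sqrt{\log N_\ell}},\qquad \Lambda_{r_\ell}m_\ell^{-1/4}\to0,\qquad K_\ell=N_\ell^{1-o(1)}.\tag{B.4}$$
In particular, (A.1) and (B.1) give, uniformly over $\mathcal P(s,L)$,
$$\mathbb E\int|Z_\ell-v|^2d\mu\to0.\tag{B.5}$$

**Proof of Theorem 3.1.** Since $\sum_\ell N_\ell^{-1}\log N_\ell<\infty$, the first claim follows from (B.1), (A.1) and the Borel–Cantelli lemma. Fubini's theorem and bounded convergence then give $\int|Z_\ell-v|d\mu\to0$ a.s. Finally,
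$$n\Delta_n(f)-\sum_{i\le n}\int f^\top(Z_{\ell(i)}-v)\,d\mu$$
is a martingale with bounded increments, and is therefore $o(n)$ a.s. ∎

### B.2. Proof of the second-order asymptotic results

**Proof of Theorem 3.2.** We may assume $s,\beta\le p$ and $\|f\|_{C^\beta}\le1$. Put
$$h=f^\top D\rho(\theta),\qquad U_\ell=\int f^\top(Z_{\ell+1}-v)\,d\mu,\qquad \zeta_i=h(T_i)e_i-f(T_i)^\top\{X_i-Z_{\ell(i)}(T_i)\}.$$

*Bias.* The function $h$ is bounded in $C^{\min(s,\beta)}$. Taylor's theorem and orthogonality give, at stage $\ell$,
$$\int f^\top(\tilde v-v)\,d\mu=-\int(h-\Pi h)(\theta-\Pi\theta)\,d\mu+O(K_\ell^{-2s/p})=O\big(K_\ell^{-\{s+\min(s,\beta)\}/p}\big).$$
By (A5) and (B.4), this is $O(N_\ell^{-1/2-\delta})$ for some $\delta\in(0,1/2)$.

*Linear term.* Let $\bar f$ be the cellwise Lebesgue average of $f$. Comparison with cellwise constants shows that the $L^2(\mu)$ norms of $f-\Pi f$ and $h-\Pi h$ are at most
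$$C\|f-\bar f\|_{L^2(dt)}+CK_\ell^{-\min(s,1)/p}.$$
This tends to zero with the uniformity claimed in the theorem. Together with (A.1) and (B.5), it gives $\mathbb E(\tilde\zeta_i-\zeta_i)^2\to0$.

Given $\mathcal G_{\ell-1}$, the pairs $(\tilde\zeta_i,\zeta_i)$ of stage $\ell$ are i.i.d. and centered. Also $N_{\ell+1}/N_\ell\to1$. By (B.1), (B.2) and the bias bound, the variables
$$E_\ell=N_{\ell+1}U_\ell-\sum_{i:\,\ell(i)=\ell}\zeta_i$$
satisfy
$$\mathbb EE_\ell^2=o(N_\ell),\qquad |\mathbb E[E_\ell\mid\mathcal G_{\ell-1}]|\le CN_\ell^{1/2-\delta}.\tag{B.6}$$
In particular, $\|U_\ell\|_2\le CN_\ell^{-1/2}$.

*Summation.* We have $\ell(n)=O(\log^2n)$ and $N_{\ell(n)}=o(n)$. Splitting each $E_\ell$ into a martingale difference and its conditional mean, (B.6) gives
$$\Big\|\sum_{\ell\le\ell(n)-2}E_\ell\Big\|_2\le o(\sqrt n)+C\ell(n)n^{1/2-\delta}=o(\sqrt n).$$
Now decompose
$$n\Delta_n(f)=\sum_{i\le n}f(T_i)^\top\{X_i-Z_{\ell(i)}(T_i)\}+\sum_{i\le n}\big\{[f^\top(Z_{\ell(i)}-v)](T_i)-U_{\ell(i)-1}\big\}+\sum_{i\le n}U_{\ell(i)-1}.$$
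The second sum is a martingale of variance $o(n)$, by (B.5).

In the third sum, the first and last stages contribute $O(N_{\ell(n)}^{1/2})$ in $L^2$. The same bound holds for the sum of the $\zeta_i$ over the last two stages. Hence the third sum equals $\sum_{i\le n}\zeta_i+o(\sqrt n)$ in $L^2$. Adding the first sum cancels the randomization terms and proves (3.1).

The $h(T_i)e_i$ are martingale differences with conditional variances
$$\int\sum_j\frac{Z^j_{\ell(i)}}{(v^j)^2}\,f^\top D_j\rho(\theta)V_jD_j\rho(\theta)^\top f\,d\mu.$$
By (B.5), these converge in mean to $\sigma^2(f)$, uniformly. This completes (a).

For (b), the $i$th summand of $\hat\theta_n(g)$ differs from $g(T_i)^\top\{\theta(T_i)+e_i\}$ by
$$\sum_jg^{j\top}\Big[(\tilde\theta^j-\theta^j)\Big(1-\frac{X_i^j}{Z^j}\Big)+X_i^j(\xi_i^j-\theta^j)\Big(\frac1{Z^j}-\frac1{v^j}\Big)\Big],$$
where the stage index and the argument $T_i$ are omitted. These are martingale differences.

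Lemma A.1 with $r=1$ bounds the conditional mean squared error of $\tilde\theta(t)$ about $\Pi\theta(t)$ by $C/\max(M_I,1)$, and $M_I\to\infty$ in probability. With (A.1) and (B.5), the variances of these differences tend to zero. Their sum is therefore $o(\sqrt n)$ in $L^2$.

What remains in each statistic is a martingale whose increments have bounded fourth moments and whose conditional covariances converge in mean to the stated limit. The martingale CLT [8, Corollary 3.1] concludes the proof. ∎

### B.3. Proof of the information bound

**Proof of Theorem 3.3.** We may assume $\sigma^2(f)>0$. Take smooth functions $\phi^j:\tau\to\mathbb R^k$. For large $M$, define
$$y_j(t,x)=x\mathbb 1_{\{|x|\le M\}}-\mathbb E[\xi^j\mathbb 1_{\{|\xi^j|\le M\}}\mid T=t],\qquad V_{j,M}(t)=\mathbb E[\xi^jy_j(t,\xi^j)^\top\mid T=t].$$
By (A3), $V_{j,M}\to V_j$ uniformly. Thus $a_j=y_j^\top V_{j,M}^{-1}\phi^j$ is bounded and conditionally centered.

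Let $P_u$ have response laws $(1+ua_j)\pi_t^j$. Its conditional mean is $\theta+u\phi$, so $P_u\in\mathcal P(s,L)$ for small $|u|$. Put
$$\Psi(u)=\int f^\top\{\rho(\theta+u\phi)-v\}\,d\mu,\qquad i_j(t)=\mathbb E_0[a_j^2\mid T=t],\qquad \mathcal I=\sum_j\int v^ji_j\,d\mu.$$
Let first $M\to\infty$, and then $\phi^j\to V_jD_j\rho(\theta)^\top f/v^j$ in $L^2(\mu)$. Both $\Psi'(0)$ and $\mathcal I$ tend to $\sigma^2(f)$. Fix $\phi$ and $M$ such that $\Psi'(0)^2/\mathcal I\ge\sigma^2(f)-\delta$.

The assignment rule does not contribute to the score. The Fisher information of the trial is therefore
$$\mathcal I_n(u)=(1+O(u))\,\mathbb E_u\sum_{i\le n}\sum_jX_i^j\,i_j(T_i).$$
Since $\mathbb E|\Delta_n(g)|\le2\int|g|d\mu$, the consistency assumption extends to all bounded $g$. Hence $n^{-1}\sum_{i,j}X_i^ji_j(T_i)\to\mathcal I$ in $L^2(P_0)$. The likelihood ratio of $P_u$ to $P_0$ has second moment at most $(1+Cu^2)^n$. By the Cauchy–Schwarz inequality, $\mathcal I_n(u)/n\to\mathcal I$ uniformly over $|u|\le H/\sqrt n$.

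Consider the statistic $\hat\Psi=n^{-1}\sum_if(T_i)^\top\{X_i-v(T_i)\}$, with $v$ fixed at its value under $P_0$. Under $P_u$, the error $\hat\Psi-\Psi(u)$ differs from $\Delta_n(f)$ by a centered i.i.d. average of $L^2$ norm $O(H/n)$.

The van Trees inequality [7] states that, for a smooth prior density $\varpi$ vanishing at the endpoints of its interval,
$$\int\mathbb E_u\{\hat\Psi-\Psi(u)\}^2\varpi(u)\,du\ge\frac{(\int\Psi'\varpi)^2}{\int\mathcal I_n\varpi+\int\varpi'^2/\varpi}.$$
The squared-cosine prior on $[-H/\sqrt n,H/\sqrt n]$ has $\int\varpi'^2/\varpi=\pi^2n/H^2$. The limit inferior in the theorem is thus at least $\Psi'(0)^2/(\mathcal I+\pi^2/H^2)$. Let $H\to\infty$. ∎

### B.4. Proof of the minimax lower bounds

Since $\rho$ is not affine on $\Theta$, there are $\theta_*\in\Theta$, a direction $h$ and a treatment, say treatment 1, such that
$$\varrho(x)=\rho^1(\theta_*+xh)$$
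has $\varrho''(0)\ne0$. After moving $\theta_*$ slightly along $h$, also $\varrho'(0)\ne0$.

Each $\theta_*^j$ is interior to $\operatorname{conv}S^j$. It is therefore the mean of a law $\pi^j$ on $S^j$ with nonsingular covariance $V_j$. Put $a_j(y)=h^{j\top}V_j^{-1}(y-\theta_*^j)$.

For a small function $u$, give the potential responses at $t$ the joint law
$$\Big\{1+u(t)\sum_ja_j(y^j)\Big\}\prod_j\pi^j(dy^j).$$
Its marginals are $(1+u(t)a_j)\pi^j$, so $\theta=\theta_*+uh$ and $v^1=\varrho(u)$.

Let $\mathcal L_u$ be the likelihood ratio, relative to $u=0$, of the covariates and all potential responses of $n$ subjects. With $c_1=\sum_j\int a_j^2d\pi^j$,
$$\mathbb E_0\mathcal L_u\mathcal L_{u'}=\Big(1+c_1\int uu'd\mu\Big)^n.\tag{B.7}$$

We use the following testing argument. Suppose that a prior on $u$ has a mixture likelihood ratio with bounded second moment. Suppose also that, with mixture probability tending to one,
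$$\Big|\frac1n\sum_i\varrho(u(T_i))-\varrho(0)\Big|\ge2\delta_n.$$
Then $R_n\ge c\delta_n$ for large $n$, where $c$ depends only on the second moment bound.

To see this, take $f=(1,0,\dots,0)^\top$ and the event
$$B=\Big\{\Big|n^{-1}\sum_iX_i^1-\varrho(0)\Big|>\delta_n\Big\}.$$
The assignments are randomized functions of the full data, so the mixture probability of $B$ is at most $C\mathbb P_0(B)^{1/2}$. Thus either $\mathbb P_0(B)\ge(2C)^{-2}$, or $B^c$ has mixture probability at least $1/2$. In both cases $|\Delta_n(f)|\ge\delta_n$ with probability bounded away from zero under some member of the class.

*The exponent $1/2$.* Apply this argument to the constant $u=n^{-1/2}$.

For the other bounds, fix a nonzero smooth function $0\le\varphi\le1$ supported in the interior of the unit cube. Let $\varphi_I$ be its copy on the $K$-cell $I$. With independent uniform signs $\omega_I$, put
$$u_\omega=A\sum_I\omega_I\varphi_I,\qquad A=\alpha K^{-s/p},\qquad \alpha=c(L-|\theta_*|).$$
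If $c$ is small and $K$ is large, all the resulting laws belong to $\mathcal P_\mu(s,L)$. The constants below do not depend on $\alpha$, although the required size of $n$ may.

*The exponent $4s/(4s+p)$.* Let $s\le p/4$, and take the smallest dyadic $K$ such that $n^2A^4\le K$. By (B.7) and $\cosh x\le e^{x^2/2}$, the mixture likelihood ratio has second moment at most
$$\prod_I\cosh\Big(c_1nA^2\int\varphi_I^2d\mu\Big)\le\exp(Cn^2A^4/K)\le e^C.$$
Under the mixture, Taylor's theorem gives
$$\frac1n\sum_i\varrho(u_\omega(T_i))-\varrho(0)=\frac{\varrho''(0)}2A^2\sum_I\int\varphi_I^2d\mu+O_P\big(A^3+AK^{-1/2}+An^{-1/2}\big).$$
Here $K\asymp(\alpha^4n^2)^{p/(4s+p)}$, so the remainder is $o_P(A^2)$. Consequently,
$$R_n\ge cA^2\ge c\,\alpha^{2p/(4s+p)}n^{-4s/(4s+p)}.\tag{B.8}$$

*The exponent $(s+\beta)/p$.* Let $f_\omega$ have first component $cK^{-\beta/p}\sum_I\omega_I\varphi_I$ and other components zero. For small $c$, $\|f_\omega\|_{C^\beta}\le1$.

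Fix a subject $i$. Let $I$ be the cell of $T_i$, and let $M$ be the number of earlier subjects in $I$. Given the observed past, $T_i$ and $X_i$, the posterior of $\omega_I$ is proportional to $\prod_{l=1}^M(1+\omega_Ix_l)$, where $|x_l|\le CA$. The assignment probabilities cancel, because they depend only on observed data.

The posterior mean is $\tanh(\sum_l\operatorname{artanh}x_l)$, whose absolute value is at most $CAM$. Since $\mathbb EM\le Cn/K$,
$$|\mathbb E[\omega_I\varphi_I(T_i)X_i^1]|\le CAn/K.$$
On the other hand,
$$\mathbb E[\omega_I\varphi_I(T_i)v^1(T_i)]=A\varrho'(0)\sum_{I'}\int\varphi_{I'}^2d\mu+O(A^2).$$
Take the smallest dyadic $K\ge C'n$, with $C'$ a large constant. The second expression then dominates the first for every $i$, always with the same sign. Averaging over subjects and over the prior gives
$$R_n\ge|\mathbb E\Delta_n(f_\omega)|\ge c\,\alpha\,n^{-(s+\beta)/p}.\tag{B.9}$$

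The three bounds prove $R_n\ge cn^{-\kappa}$. If $s=p/4$ or $s+\beta=p/2$, then (B.8) or (B.9), respectively, gives $R_n\ge c\alpha n^{-1/2}$. This proves the last claim of Theorem 3.4. ∎

**Remark B.1.** In Section 5, take $\theta_*=(1/2,1/2)$ and $h=(1,0)$, so that $\varrho'(0)\neq0$. The weight counting inferior assignments satisfies
$$f^\top(X-v)=-\operatorname{sign}(u_\omega)(X^1-v^1).$$
The proof of (B.9), with $\mathbb 1_{\{\varphi_I>0\}}$ replacing $\varphi_I$ in the weight, gives $|\mathbb E\Delta_n(f)|\ge cn^{-s/p}$.

### B.5. Proof of the minimax upper bound

**Proposition B.2.** *Assume (A1) and (A2). Let $\mathcal D_0,\dots,\mathcal D_3$ be independent samples, each consisting of a Poisson$(N)$ number of i.i.d. pairs $(T,W)$. Suppose that $T\sim\mu$, that $|W|$ is bounded by a known constant, and that $\mathbb E[W\mid T]=\theta(T)$ with $\|\theta\|_{C^s}\le L$. From these samples and $\mu$ one can construct a randomized function $Z:\tau\to\mathcal S_\eta$ such that*
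$$\sup_{\|f\|_{C^\beta}\le1}\Big\|\int f^\top(Z-v)\,d\mu\Big\|_2\le CN^{-\kappa}.$$

The proposition implies the upper bound of Theorem 3.4. Use stages of size $2^\ell$, starting with equal probabilities. Given the past, the variables
$$W_i=\big(X_i^j\xi_i^j/Z_\ell^j(T_i)\big)_{j=1}^d$$
of stage $\ell$ have the required properties. Extract four Poisson samples with $N=2^\ell/8$, and let the proposition define $Z_{\ell+1}$. If the stage has too few subjects for this, an event of probability at most $e^{-cN}$, use equal probabilities.

Then $n\Delta_n(f)$ is a martingale with bounded increments plus a term whose $L^2$ norm is at most $C\sum_{\ell\le\ell(n)}2^{\ell(1-\kappa)}\le Cn^{1-\kappa}$. Since $\kappa\le1/2$, the bound follows.

**Proof of Proposition B.2.** Write $\bar s=s/p$ and $\bar\beta=\beta/p$. Lowering $s$ and $\beta$ enlarges the classes, up to constants. Replace $s$ by $\min(s,p/2)$, and then $\beta$ by $p\kappa-s$. This leaves $\kappa$ unchanged, and we obtain
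$$\bar s\le\tfrac12,\qquad \bar\beta\ge0,\qquad \kappa=\bar s+\bar\beta\le\tfrac12,\qquad \frac{\kappa}{2\bar s}\le2-2\kappa.\tag{B.10}$$
The last inequality is equivalent to $\kappa\le4\bar s/(1+4\bar s)$.

Put $\varepsilon=\bar s/8$, and fix integers $Q\ge p+p/\varepsilon$ and $r\ge2/\varepsilon$. We may take $N$ large. Let $K_0$ be the largest dyadic number not exceeding $N^{1-\varepsilon}$, and call its cells *coarse*. Then
$$K_0^{-2\bar s}\le CK_0/N\le CN^{-\varepsilon},\qquad K_0^{-4\bar s}\le CN^{-\kappa}.\tag{B.11}$$

Set $\theta_0=\Pi_{K_0}\theta$, $\gamma=\theta-\theta_0$ and $B_a=D^a\rho(\theta_0)/a!$. By Taylor's theorem, uniformly on $\tau$,
$$v=B_0+B_1\gamma+B_2[\gamma,\gamma]+B_3[\gamma,\gamma,\gamma]+O(N^{-\kappa}).\tag{B.12}$$

We will use two facts about a coarse cell rescaled to the unit cube. First, $B_a$ has bounded derivatives of every order there, because $\theta_0$ is a bounded polynomial of fixed degree. Second, $\|\gamma\|_{C^s}\le CK_0^{-\bar s}$ there. Indeed, $\gamma$ is a Taylor remainder of $\theta$ plus a polynomial of size $O(K_0^{-\bar s})$.

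We now estimate the terms of (B.12), keeping the last three estimates small enough for the sum to be a probability vector.

*Step 1: the coefficients.* In each coarse cell $I$, apply $J_r$ to the variables $b_I(T)W^\top$ of $\mathcal D_0$, with
$$F(A)=D^a\rho(A^\top G_I^{-1}b_I(t))/a!.$$
Call the result $\hat B_a(t)$. These estimates are uniformly bounded and independent across coarse cells. A cell contains at least $cN^\varepsilon$ points except with probability $O(e^{-cN^\varepsilon})$. Lemma A.1 therefore gives
$$\mathbb E\hat B_a(t)=B_a(t)+O(N^{-1}),\qquad \|\hat B_a(t)-B_a(t)\|_q\le C_qN^{-\varepsilon/2}.\tag{B.13}$$
In particular, $\int f^\top(\hat B_0-B_0)d\mu$ has mean $O(N^{-1})$ and variance $O(K_0^{-1}N^{-\varepsilon})=O(N^{-1})$.

Apply the same construction to $\mathcal D_1$, with $F(A)=A^\top G_I^{-1}b_I(t)$. This yields a bounded, cellwise polynomial estimate $\tilde\theta$ of $\theta_0$ that satisfies the analogue of (B.13).

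*Step 2: the linear term.* Let $m\ge4$ be a constant, to be chosen. Let $K_1$ be the largest dyadic number not exceeding $N/(2mc_\mu)$. For a $K_1$-cell $I$, the probability $p_I$ that $I$ contains at least $m$ points of $\mathcal D_2$ is known. It is at least $1/2$ by Chebyshev's inequality.

For such a point, the entries of
$$G_I^{-1}b_I(T)\{W-\tilde\theta(T)\}^\top$$
are bounded by a constant $C_1$ that does not depend on $m$. Let $x_I$ be the mean of this matrix given $\tilde\theta$. Then
$$x_I^\top b_I=\Pi_{K_1}\theta-\tilde\theta\ \text{ on }I,\qquad \|x_I\|_q\le C_qN^{-\varepsilon/2}.$$

For each entry, turn the first $m$ observed values into independent random signs, a value $y$ producing a sign of mean $y/C_1$. Estimate that entry of $x_I$ by $C_1\psi/p_I$, with $\psi$ from Lemma A.2. If the cell has fewer than $m$ points, use zero. Denote the resulting matrix by $\hat x_I$, and put $\hat\gamma=\hat x_I^\top b_I$ on $I$.

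We have $|\hat\gamma|\le Cm^{-1/2}$, with $C$ independent of $m$. Fix $m$ so large that
$$|\hat B_1\hat\gamma|\le\eta/2\quad\text{everywhere}.\tag{B.14}$$
Lemma A.2 gives $\mathbb E[\hat\gamma\mid\tilde\theta]=\Pi_{K_1}\theta-\tilde\theta+O(|x_I|^r)$. Since $r\ge2/\varepsilon$,
$$\mathbb E\hat\gamma=\Pi_{K_1}\theta-\theta_0+O(N^{-1}).$$
The bias of $\int f^\top\hat B_1\hat\gamma\,d\mu$ as an estimate of $\int f^\top B_1\gamma\,d\mu$ is thus
$$-\int f^\top B_1(\theta-\Pi_{K_1}\theta)\,d\mu+O(N^{-1}).$$

On a $K_1$-cell, $f$ is within $CK_1^{-\bar\beta}$ of a polynomial of degree at most $p$. Also $B_1$ is within $C(K_0/K_1)^{1/\varepsilon}\le C/N$ of a polynomial of degree at most $Q-p$. The product of these polynomials is orthogonal to $\theta-\Pi_{K_1}\theta$. Hence the bias is $O(N^{-\bar s-\bar\beta})=O(N^{-\kappa})$.

Given $\mathcal D_0$ and $\mathcal D_1$, the integral is a sum of $K_1$ independent terms of size $O(K_1^{-1})$. Its conditional variance is therefore $O(N^{-1})$. Its conditional mean is a sum of $K_0$ independent terms with second moments $O(K_0^{-2}N^{-\varepsilon})$. The total variance is thus $O(N^{-1})$.

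*Step 3: construction of the quadratic and cubic terms.* Fix $a\in\{2,3\}$. For dyadic $K\ge K_0$ and $l=1,2,3$, put
$$\gamma_K=\Pi_K\theta-\theta_0,\qquad \hat\gamma_K^{(l)}(t)=\frac1N\sum_{(T,W)\in\mathcal D_l}(\Pi_K-\Pi_{K_0})(t,T)\,W,$$
$$H_K=B_a[\gamma_K,\dots,\gamma_K],\qquad \hat H_K=\hat B_a[\hat\gamma_K^{(1)},\dots,\hat\gamma_K^{(a)}].$$
Then $\hat H_{K_0}=0$ and, by independence, $\mathbb E\hat H_K=H_K+O(N^{-1})$. Define
$$\delta_K=K_0^{-(a-2)\bar s}K^{-2\bar s},\qquad w_K=N^{-1}(K/N)^{a-1}.$$

Let $K_a$ be the smallest dyadic $K\ge K_0$ with $\delta_K\le N^{-\kappa}$. If $K_a=K_0$, the term of order $a$ in (B.12) is already $O(N^{-\kappa})$, and we estimate it by $\hat R_a=0$.

Suppose that $K_a>K_0$. Then $\bar\beta>0$, since $\bar\beta=0$ would give $\delta_{K_0}\le N^{-\kappa}$. By (B.10), in the respective cases,
$$K_2\le CN^{2-2\kappa},\qquad K_3\le CN^{2-2\kappa}K_0^{-1/2}.$$
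In either case $w_{K_a}\le CN^{-2\kappa}$.

The function $\hat H_K$ may have high, narrow peaks, which cannot be part of an assignment probability. We spread each increment over a region large enough to absorb it. Let $K'=K'(K)$ be the largest dyadic number not exceeding $N^{-4\varepsilon}/w_K$. For $K_0\le K\le K_a$, we have $N^\kappa\le K'\le K_0$. With $K^-=2^{-p}K$, set
$$\hat R_a=\sum_{K_0<K\le K_a}\Pi_{K'}(\hat H_K-\hat H_{K^-}).\tag{B.15}$$
The sum runs over $O(\log N)$ dyadic numbers.

*Step 4: variance and size of $\hat R_a$.* For a coarse cell $I$ and a deterministic $|\phi|\le1$, let $\Xi_I=\int_I\phi^\top\hat H_Kd\mu$. These variables are independent across cells. If $M_I$ counts the points of all four samples in $I$, then
$$\mathbb E\Xi_I^2\le Cw_K/K_0,\qquad |\Xi_I|\le Cw_KM_I^a.\tag{B.16}$$
The second bound follows from $\sup_I|\hat\gamma_K^{(l)}|\le CKM_I/N$ and $\int_I|\hat\gamma_K^{(1)}|d\mu\le CM_I/N$.

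For the first, the variance formula for Poisson sums and (B.11) give
$$\mathbb E|\hat\gamma_K^{(l)}(t)|^2\le \frac{CK}N,\qquad \mathbb E\Big(\int_Ig^\top\hat\gamma_K^{(1)}d\mu\Big)^2\le\frac CN\int_I|g|^2d\mu$$
for deterministic $g$. The latter bound uses the fact that $\Pi_K-\Pi_{K_0}$ is an $L^2(\mu)$ contraction. Apply it conditionally on the other samples, with
$$g^\top=\phi^\top\hat B_a[\,\cdot\,,\hat\gamma_K^{(2)},\dots,\hat\gamma_K^{(a)}].$$
Since $\mathbb E\int_I|g|^2d\mu\le CK_0^{-1}(K/N)^{a-1}$, this proves (B.16).

The projections are self-adjoint and $\Pi_{K'}f$ is bounded. By (B.16), the standard deviation of $\int f^\top\hat R_ad\mu$ is at most
$$C\sum_{K_0<K\le K_a}w_K^{1/2}\le CN^{-\kappa}.$$

Next, each component of $\Pi_{K'}\hat H_K(t)$ is a sum of $K_0/K'$ independent terms of the form $CK'\Xi_I$. Its mean is $O(N^{-\varepsilon})$. We have $\|M_I\|_q\le C_qN^\varepsilon$ for all $q$. By Rosenthal's inequality, its centered $q$th moment is at most
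$$C_q\big\{(K'w_K)^{q/2}+K_0(K'w_KN^{3\varepsilon})^q\big\}\le C_qN^{1-\varepsilon q}.$$
The same holds for $\Pi_{K'}\hat H_{K^-}(t)$. Taking $q$ large and summing in (B.15), we obtain, for every $q$,
$$\sup_t\|\hat R_a(t)\|_q\le C_qN^{-\varepsilon/2}.\tag{B.17}$$

*Step 5: bias of $\hat R_a$.* Put $\Gamma_K=B_a[\gamma,\dots,\gamma]-H_K$. For $\phi$ in the range of $\Pi_{K_0}$, we claim that
$$\Big|\int\phi^\top\Gamma_K\,d\mu\Big|\le C\delta_K\sup|\phi|.\tag{B.18}$$
Indeed, multilinearity gives
$$\Gamma_K=aB_a[\gamma,\dots,\gamma,\theta-\Pi_K\theta]+O(\delta_K).$$
On a rescaled coarse cell, the function $\phi^\top B_a[\gamma,\dots,\gamma,\cdot\,]$ has $C^s$ norm at most $CK_0^{-(a-1)\bar s}\sup|\phi|$. Its uniform distance from the range of $\Pi_K$ is therefore at most
$$CK_0^{-(a-1)\bar s}(K_0/K)^{\bar s}\sup|\phi|.$$
The function $\theta-\Pi_K\theta$ is orthogonal to that range and is $O(K^{-\bar s})$. This proves (B.18).

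Let $f_0=\Pi_{K_0}f$. Telescoping shows that the bias of $\int f^\top\hat R_ad\mu$ as an estimate of $\int f^\top B_a[\gamma,\dots,\gamma]d\mu$ is
$$\sum_{K_0<K\le K_a}\int(\Pi_{K'}f-f_0)^\top(\Gamma_{K^-}-\Gamma_K)\,d\mu-\int f_0^\top\Gamma_{K_a}d\mu-\int(f-f_0)^\top\Gamma_{K_0}d\mu+O\Big(\frac{\log N}N\Big).$$
The second term is $O(N^{-\kappa})$ by (B.18). The third is $O(K_0^{-\bar\beta-2\bar s})=O(N^{-\kappa})$.

By (A.1) and (B.18), each term of the sum is at most $C(N^{4\varepsilon}w_K)^{\bar\beta}\delta_K$. As a function of $K$ this is a power, so it is largest at an endpoint. At $K_0$ it is at most
$$CN^{-(1-4\varepsilon)(\kappa+\bar s)}\le CN^{-\kappa-\bar s/2},$$
and at $K_a$ it is at most $CN^{-\kappa-\kappa\bar\beta}$. Since $\bar\beta>0$, the sum is $o(N^{-\kappa})$.

*Step 6: conclusion.* Put
$$Y=\hat B_0+\hat B_1\hat\gamma+\hat R_2+\hat R_3.$$
Steps 1–5 and (B.12) give $\|\int f^\top(Y-v)d\mu\|_2\le CN^{-\kappa}$. The components of $Y$ sum to one, because those of $\rho$ sum to one and those of its derivatives sum to zero.

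Define $Z$ from $Y$ by (2.3). Since $B_0\in\mathcal S_{2\eta}$, (B.14) shows that $Z(t)\ne Y(t)$ requires
$$|\hat B_0(t)-B_0(t)+\hat R_2(t)+\hat R_3(t)|>\eta/2.$$
By (B.13) and (B.17), this event has probability $O(N^{-4})$, while $\|Y(t)\|_4\le C$. Hence $\sup_t\|Z(t)-Y(t)\|_2\le C/N$. This proves the proposition and completes the proof of Theorem 3.4. ∎
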